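\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\WFR}{\mathrm{WFR}}
\newcommand{\qWFR}{\overline{\mathrm{WFR}}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\push}{{}_{\#}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Folding Proof of the Dynamic--Static Equivalence\\
for Unbalanced Transport up to Rigid Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing tissue snapshots by unbalanced transport calls for a cost that
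ignores how each section was placed. \citet{wang2026} proved that the
Wasserstein--Fisher--Rao (WFR) action with a free rigid frame equals the
squared WFR distance at an optimal pose, that such a pose exists, and that the
resulting distance is a metric on orbits. Their existence argument computes
the distance between far-apart measures through the entropy-transport
representation of WFR. We give a self-contained proof that needs neither this
representation nor that value. A $1$-Lipschitz fold of space fixes the source
and undoes a large translation of the target, so large translations can be
discarded. The chain rule that carries paths through the fold also gives
continuity in the pose and the action identity. A truncation then extends the
theorem from atomic measures to all finite nonnegative measures.
\end{abstract}

\section{Introduction}

Two sections of a growing tissue differ in the positions, molecular states,
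and number of their cells. They also differ by an arbitrary rotation and
translation. Unbalanced transport measures the first kind of change by the
least action of a path along which mass moves and grows. The second kind can
be discounted dynamically, by letting the path move rigidly for free, or
statically, by choosing the best pose of one endpoint. The main geometric
theorem of \citet[Theorem~2]{wang2026} states that the two choices agree and
define a metric, with the best pose attained. Their flow matching method is
built on this result.

The part of the theorem specific to unbalanced transport is attainment. One
can always destroy the source and create the target, so the cost stays
bounded as the target moves to infinity, and a minimizing sequence of poses
need not be bounded. \citet[Appendix~A.2]{wang2026} handle this by computing
the cost exactly once the supports are separated beyond the cut locus. That
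computation uses optimal couplings, and hence the theorem identifying the WFR
action with an entropy-transport problem~\citep{liero2018,chizat2018b}.

We replace the computation by a comparison. When the target is far from the
source, we \emph{fold} the space between them so that the target comes back
rigidly and the source stays in place. Folding never increases speed, so it
turns any path to the distant target into a path to a nearby copy at no
greater cost. This paper makes three contributions.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=1pt]
\item The fold confines the pose to an explicit compact set, without
couplings, the cut locus, or any formula for the distance.
\item One chain-rule lemma, applied to three maps, proves the whole theorem
from the definition of the action. No minimizing path is needed.
\item The same fold proves the theorem for arbitrary finite nonnegative
measures, with no assumption on atoms, supports, or moments.
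\end{itemize}

\section{Related work}

\paragraph{Unbalanced transport.}
The WFR, or Hellinger--Kantorovich, distance adds a reaction term to the
action of \citet{benamou2000}. It is due to \citet{kondratyev2016},
\citet{chizat2018a,chizat2018b}, and \citet{liero2016,liero2018}. That
$1$-Lipschitz maps contract it is known~\citep[Section~8.7]{liero2018}. We
derive the case we need from the action, by the standard device of averaging
velocities over fibres~\citep{ambrosio2008}. The only other property we use is
that WFR is a metric, and Appendix~\ref{app:metric} includes the usual short
proof.

\paragraph{Transport modulo rigid motion.}
For balanced transport, quotients by groups of isometries are studied by
\citet{lessel2018} and \citet{cheng2026}. \citet{toukam2026} prove the balanced
dynamic--static equivalence by passing to the moving frame, and they find the
optimal translation by matching means. \citet{wang2026} use the moving frame
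for WFR, and theirs is the only earlier proof of the unbalanced theorem that
we know. Our action identity rests on the same moving-frame idea, and the
passage from attainment to the metric axioms is classical.

\paragraph{Closing gaps in variational problems.}
Bringing distant pieces of a configuration together is a familiar way to gain
compactness, for instance in the gap lemma of \citet{canizo2015} for
interaction energies. Here the competitor is a whole path, whose mass may
cross the gap. The fold therefore has to act on the gap as well as on the two
endpoints.

\section{Unbalanced transport with a free rigid frame}
\label{sec:setting}

We first fix the two transport problems and then state the theorem relating
them.

\subsection{Paths and their action}

States are points $z=(x,q)$ of $\cZ=\R^{d_x}\times\R^{d_q}$. Fix
$\lambda_x,\lambda_q,\delta>0$ and put
$\norm{(x,q)}_\Lambda^2=\lambda_x\norm{x}^2+\lambda_q\norm{q}^2$. All measures
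are finite, nonnegative, and Borel. A \emph{frame field} is a vector field
$\xi_t(x,q)=(a_t+\Omega_tx,0)$ with $\Omega_t^\top=-\Omega_t$ and with
$a,\Omega$ integrable on $[0,1]$.

A \emph{$\xi$-path} from $\mu_0$ to $\mu_1$ is a narrowly continuous curve
of measures $(\rho_t)_{t\in[0,1]}$ with these endpoints, together with a Borel
velocity $u$ and growth rate $g$, such that the action
\[
 \cA(\rho,u,g)=\frac12\int_0^1\!\!\int_{\cZ}
 \big(\norm{u}_\Lambda^2+\delta^2g^2\big)\dd\rho_t\dd t
\]
is finite and $\partial_t\rho+\nabla\cdot(\rho(u+\xi))=g\rho$ holds weakly:
\begin{equation}
 \int_0^1\!\!\int_{\cZ}
 \big[\partial_t\varphi+\nabla\varphi\cdot(u+\xi)+g\varphi\big]\dd\rho_t\dd t=0
 \qquad\text{for all }\varphi\in C_c^\infty((0,1)\times\cZ).
 \label{eq:weak}
\end{equation}
The infimum of the action over $0$-paths is $\WFR_\delta^2(\mu_0,\mu_1)$. Its
infimum over all frame fields $\xi$ and all $\xi$-paths is
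$\overline{\cA}_\delta(\mu_0,\mu_1)$.

\subsection{The endpoint problem}

A pose $h=(R,b)$ in $G=\SE(d_x)$ acts by $h(x,q)=(Rx+b,q)$. For orbits
$[\mu]=\{h\push\mu:h\in G\}$, set
\begin{equation}
 \qWFR_\delta([\mu_0],[\mu_1])=\inf_{h\in G}\WFR_\delta(\mu_0,h\push\mu_1).
 \label{eq:quotient}
\end{equation}
A measure has \emph{bounded spatial support} if it is carried by
$\{\norm{x}\le r\}$ for some $r>0$. This includes the weighted point clouds of
\citet{wang2026}.

\begin{theorem}[Dynamic--static equivalence]
\label{thm:main}
Among measures with bounded spatial support, Equation~\eqref{eq:quotient}
always has a minimizing pose and defines a metric on orbits. Moreover,
\[
 \overline{\cA}_\delta(\mu_0,\mu_1)
 =\min_{h\in G}\WFR_\delta^2(\mu_0,h\push\mu_1)
 =\qWFR_\delta^2([\mu_0],[\mu_1]).
\]
\end{theorem}

A frame that moves throughout the interval thus saves exactly as much as one
well-chosen pose at its end.

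\section{Folding space and moving frames}
\label{sec:maps}

Theorem~\ref{thm:main} follows from tracking the action of a path under a map
of the state space. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The image of a path}

A particle with velocity $u+\xi$ has an image under $T_t$ with velocity
$\partial_tT_t+DT_t(u+\xi)$, and its growth rate is unchanged. The next lemma
says the same for measures.

\begin{lemma}[Chain rule for paths]
\label{lem:image}
Let $T_t:\cZ\to\cZ$, $t\in[0,1]$, be either a fixed smooth proper map or a
family of invertible affine maps with absolutely continuous coefficients.
Given a $\xi$-path $(\rho,u,g)$ and a frame field $\xi'$, put
\[
 w=\partial_tT_t+DT_t(u+\xi_t)-\xi'_t\circ T_t .
\]
If $\cA(\rho,w,g)<\infty$, then $T_t\push\rho_t$ is the curve of a $\xi'$-path
with action at most $\cA(\rho,w,g)$.
\end{lemma}

Where several particles have the same image, we average their velocities and
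growth rates, which cannot increase the action.

\subsection{Three choices of the map}

Table~\ref{tab:maps} lists the three applications of the lemma. The first is
the new step. For example, suppose that on the line the source lies in $[-1,1]$
and the target has been translated by $10$ into $[9,11]$. The map
\[
 x\longmapsto
 \begin{cases}
 x,&x\le 5/2,\\
 5-x,&5/2\le x\le 15/2,\\
 x-10,&x\ge 15/2,
 \end{cases}
\]
folds the line twice. It fixes the source, removes the translation of the
target, and has slope $\pm1$. The proof uses a smooth map of this shape along
the direction of $b$. If both measures lie in $\{\norm{x}\le r\}$, it shows that
\begin{equation}
 \WFR_\delta(\mu_0,(R,0)\push\mu_1)\le\WFR_\delta(\mu_0,(R,b)\push\mu_1)
 \qquad\text{whenever }\norm{b}>4r .
 \label{eq:fold}
\end{equation}

\begin{table}[ht]
\centering\small
\caption{\textbf{The three uses of Lemma~\ref{lem:image}.} The last column
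gives the property of WFR invoked at the corresponding step of
\citet{wang2026}.}
\label{tab:maps}
\begin{tabular}{lll}
\toprule
Map & Conclusion & Input no longer needed\\
\midrule
Fold & Large translations can be discarded & Entropy-transport representation\\
Segment $(1-t)h+th'$ & The cost is continuous in the pose & Continuity on atomic measures\\
Rigid motion $h_t^{\pm1}$ & The action identity holds & Existence of geodesics\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Measures with unbounded support}

Deleting a small amount of mass changes the cost by a small amount, uniformly
in the pose. Equation~\eqref{eq:fold} therefore holds for any two measures up
to an error that vanishes as $\norm{b}\to\infty$, which suffices for
attainment.

\begin{corollary}[Arbitrary finite measures]
\label{cor:general}
Theorem~\ref{thm:main} holds for all finite nonnegative Borel measures on $\cZ$.
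\end{corollary}

\section{Discussion and conclusion}

The dynamic--static equivalence can be proved without solving any transport
problem. The main saving over the earlier proof is the entropy-transport
representation, which the fold makes unnecessary. The other two entries of
Table~\ref{tab:maps} are smaller savings that come from the same lemma. The
resulting bound $4r$ on an optimal translation is independent of $\delta$,
$\lambda_x$, and $\lambda_q$.

\textbf{Limitations.}
The fold shows that some optimal pose has a bounded translation. It gives
neither uniqueness nor an efficient search, and it relies on the spatial
domain being Euclidean. We do not revisit the regression results of
\citet{wang2026}.

\section*{AI Use Statement}
An AI system developed the argument and wrote this paper. The proofs have not
been formally verified.

\section*{Reproducibility Statement}
Section~\ref{sec:setting} gives all definitions, and Appendix~\ref{app:proofs}
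proves every property of WFR that is used. No step depends on numerical
computation.

\appendix
\numberwithin{theorem}{section}
\section{Proofs and background results}
\label{app:proofs}

Throughout, $d=\WFR_\delta$. The classical fact that $d$ is a metric is
reproved in Appendix~\ref{app:metric}, independently of the other results.

\subsection{Proof of Lemma~\ref{lem:image}}

\textit{The curve $\rho'_t=T_t\push\rho_t$ carries a $\xi'$-path with action
at most $\cA(\rho,w,g)$.}
\begin{proof}
The map $\Theta(t,z)=(t,T_tz)$ is continuous and proper, and $\rho'$ is
narrowly continuous. For a test function $\varphi$, insert
$\varphi\circ\Theta$ into Equation~\eqref{eq:weak}. For smooth $\Theta$ this is
again a test function. In the affine case, approximate the coefficients of
$T_t$ by smooth ones in $W^{1,1}$. The resulting test functions have a common
compact support, they and their gradients converge uniformly, and their time
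derivatives converge in $L^1_tL^\infty_z$. Since the masses $\rho_t(\cZ)$ are
bounded, the equation passes to the limit. By the chain rule it reads
\[
 \int_0^1\!\!\int\Big[(\partial_t\varphi+\nabla\varphi\cdot\xi')\circ\Theta
 +(\nabla\varphi\circ\Theta)\cdot w+(\varphi\circ\Theta)\,g\Big]
 \dd\rho_t\dd t=0 .
\]
Let $(u',g')\circ\Theta$ be the conditional mean of $(w,g)$ given $\Theta$
under the finite measure $\mathrm{d}\rho_t\dd t$. The factors multiplying $w$
and $g$ are bounded functions of $\Theta$, so the display is
Equation~\eqref{eq:weak} for $(\rho',u',g')$ with frame field $\xi'$. Jensen's
inequality gives $\cA(\rho',u',g')\le\cA(\rho,w,g)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\textit{For measures with bounded spatial support, an optimal pose exists,
$\qWFR_\delta$ is a metric on orbits, and
$\overline{\cA}_\delta=\qWFR_\delta^2$.}
\begin{proof}
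Let $T$ be smooth and proper, and suppose that $DT$ does not increase
$\norm{\cdot}_\Lambda$. Lemma~\ref{lem:image} with $\xi=\xi'=0$ has $w=DT\,u$,
so
\begin{equation}
 d(T\push\mu,T\push\nu)\le d(\mu,\nu).
 \label{eq:contraction}
\end{equation}
Taking $T=h$ and $T=h^{-1}$ shows that each $h\in G$ preserves $d$.

\emph{Attainment.}
Let $\mu_0,\mu_1$ be carried by $\{\norm{x}\le r\}$, and put
$f(h)=d(\mu_0,h\push\mu_1)$. Suppose $b=Le$ with $\norm{e}=1$ and $L>4r$.
Since $2(L-2r)>L$, there is a smooth function $\psi$ with $0\le\psi'\le2$ that
equals $0$ on $(-\infty,r]$ and $L$ on $[L-r,\infty)$. Define the fold
\[
 T(x,q)=\big(x-\psi(e\cdot x)\,e,\;q\big).
\]
It is proper because $\psi$ is bounded. Its spatial differential
$I-\psi'ee^\top$ is the identity on $e^\perp$ and multiplies $e$ by
$1-\psi'\in[-1,1]$, so Equation~\eqref{eq:contraction} applies. On the support
of $\mu_0$ we have $e\cdot x\le r$, and $T$ is the identity. On the support of
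$(R,b)\push\mu_1$ we have $e\cdot x\ge L-r$, and $T$ subtracts $b$. Hence
$f(R,0)\le f(R,b)$, which is Equation~\eqref{eq:fold}. It therefore suffices to
minimize $f$ over the compact set $\{(R,b)\in G:\norm{b}\le4r\}$.

If $h=(R,b)$ and $h'=(R',b')$ satisfy $\norm{R-R'}<1$ in operator norm, the maps
$T_t=(1-t)h+th'$ are invertible. Apply Lemma~\ref{lem:image} to the constant
path $(\mu_1,0,0)$ with $\xi=\xi'=0$. Then $w(z)=h'z-hz$, and
\[
 |f(h)-f(h')|^2\le d^2(h\push\mu_1,h'\push\mu_1)
 \le\tfrac12\lambda_x\,\mu_1(\cZ)\big(r\norm{R-R'}+\norm{b-b'}\big)^2 .
\]
So $f$ is continuous and attains its infimum.

\emph{Metric axioms.}
By invariance and attainment, $\qWFR_\delta([\mu],[\nu])$ is the least
distance between a member of $[\mu]$ and a member of $[\nu]$, and either member
may be prescribed. It is thus well defined and symmetric, and it vanishes
exactly when the orbits coincide. Given a third orbit $[\eta]$, choose
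$\mu'\in[\mu]$ and $\eta'\in[\eta]$ nearest to $\nu$. Then
$d(\mu',\eta')\le d(\mu',\nu)+d(\nu,\eta')$ gives the triangle inequality.

\emph{Action identity.}
The relation $\partial_th_t=\xi_t\circ h_t$ pairs frame fields with absolutely
continuous curves $h_t=(R_t,b_t)$ in $G$ starting at the identity. Indeed, it
is the linear system $\dot R=\Omega R$, $\dot b=\Omega b+a$, and $R^\top R$ is
constant exactly when $\Omega$ is skew almost everywhere. Differentiating
$h_t^{-1}\circ h_t=\mathrm{id}$ also gives
$\partial_t(h_t^{-1})+D(h_t^{-1})\,\xi_t=0$.

Now use Lemma~\ref{lem:image} with $T_t=h_t$ to send $0$-paths to $\xi$-paths,
and with $T_t=h_t^{-1}$ to send $\xi$-paths to $0$-paths. In both cases
$w=DT_t\,u$ has the same norm as $u$, so neither operation increases the
action. The infimum over $\xi$-paths from $\mu_0$ to $\mu_1$ therefore equals
$d^2(\mu_0,(h_1^{-1})\push\mu_1)$. Since $G$ is a connected Lie group,
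$h_1^{-1}$ takes every value in $G$ as $\xi$ varies. Hence
$\overline{\cA}_\delta(\mu_0,\mu_1)=\min_Gf^2$.
\end{proof}

\subsection{The ambient metric}
\label{app:metric}

The following facts are standard, and the argument is close to that of
\citet[Section~2]{kondratyev2016}.

\begin{proposition}[Metric property and deletion of mass]
\label{prop:metric}
The function $d$ is a metric on finite nonnegative measures, and
$d^2(\mu,\mu|_E)\le2\delta^2\mu(E^c)$ for every Borel set $E$.
\end{proposition}
\begin{proof}
The path $\mu|_E+(1-t)^2\mu|_{E^c}$, with $u=0$ and
$g=-2(1-t)^{-1}\mathbf 1_{E^c}$, has action $2\delta^2\mu(E^c)$. Reversing time
shows that $d$ is symmetric. Running two paths one after the other, in times
$s$ and $1-s$, gives
$d^2(\mu,\eta)\le d^2(\mu,\nu)/s+d^2(\nu,\eta)/(1-s)$, and optimizing $s$ gives
the triangle inequality. The choices $E=\cZ$ and $E=\emptyset$ now show that
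$d(\mu,\mu)=0$ and that $d$ is finite.

For $\phi\in C_c^\infty(\cZ)$ and a $0$-path from $\mu$ to $\nu$,
Equation~\eqref{eq:weak} shows that $y(t)=\int\phi^2\dd\rho_t$ is absolutely
continuous. By Cauchy--Schwarz,
\[
 |\dot y|=\Big|\int\phi\,(2\nabla\phi\cdot u+\phi g)\dd\rho_t\Big|
 \le C\sqrt y\,\Big(\int(\norm{u}_\Lambda^2+\delta^2g^2)\dd\rho_t\Big)^{1/2},
\]
with $C$ independent of the path. Integrating the derivative of
$\sqrt{y+\epsilon}$ and letting $\epsilon\downarrow0$ gives
$|\sqrt{y(1)}-\sqrt{y(0)}|\le C\cA(\rho,u,g)^{1/2}$. If $d(\mu,\nu)=0$, it
follows that $\int\phi^2\dd\mu=\int\phi^2\dd\nu$ for every $\phi$. Approximating
indicators of compact sets gives $\mu=\nu$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}

\textit{The support assumption in Theorem~\ref{thm:main} can be dropped.}
\begin{proof}
Appendix~\ref{app:main} uses the assumption only for attainment. Let $\mu_i^r$
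be the restriction of $\mu_i$ to $\{\norm{x}\le r\}$, and put
$f(h)=d(\mu_0,h\push\mu_1)$ and $f_r(h)=d(\mu_0^r,h\push\mu_1^r)$. By invariance
and Proposition~\ref{prop:metric},
\[
 \sup_G|f-f_r|\le\epsilon_r:=d(\mu_0,\mu_0^r)+d(\mu_1,\mu_1^r)\longrightarrow0
 \qquad(r\to\infty).
\]
Thus $f$ is continuous, and Equation~\eqref{eq:fold} for $f_r$ gives
$f(R,0)\le f(R,b)+2\epsilon_r$ whenever $\norm{b}>4r$. Let $(R_n,b_n)$ be a
minimizing sequence. If $\norm{b_n}\to\infty$, then $(R_n,0)$ is also
minimizing, and otherwise $(R_n,b_n)$ has a bounded subsequence. In both cases
some minimizing sequence converges in $G$, and its limit is an optimal pose.
\end{proof}

\end{document}
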